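\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sz}{\mathrm{size}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Spanning connectivity games and the design of reliable networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power indices of the spanning connectivity game were proposed as a guide for allocating resources to the links of a network. We study the allocation problem itself. Links have arbitrary positive costs, may be bought in parallel, and fail independently. The task is to buy a cheapest network that is disconnected with probability at most a given $\delta\le 1/2$. We show that if the failure probabilities of the links lie in a fixed interval $[\sigma,1-\sigma]$, then the problem has an efficient randomized polynomial-time approximation scheme on all graphs. The bound $\delta$ may be exponentially small, and it is met exactly, although computing reliability is \#P-hard. The algorithm repeatedly moves resources in the direction of the generalized Banzhaf values of the edges and then rounds. Without a lower bound on the failure probabilities the problem is APX-hard. For the same range of probabilities we also obtain a scheme for choosing a subgraph of a simple graph with comparable edge costs, where we allow failure probability $(1+\eps)\delta$.
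\end{abstract}

\section{Introduction}

This paper is about the cheapest way to keep a network connected when its links fail at random. Aziz, Lachish, Paterson and Savani~\cite{ALPS} introduced the \emph{spanning connectivity game} (SCG), in which the edges of a multigraph are the players and a coalition wins if it connects all the nodes. Their first motivating example is an administrator who divides limited resources among links according to their power. They proved that Banzhaf values and Shapley-Shubik indices are \#P-hard to compute. This leaves the administrator's own questions unanswered. Does power lead to a good allocation? Can a nearly optimal allocation be found efficiently?

In our model a graph lists the places where links can be built. A link on edge $e$ costs $c_e$ and fails with probability $q_e$, and any number of parallel links may be built. We want the cheapest multigraph that is disconnected with probability at most $\delta$, where $\delta\le1/2$. This is the classical problem of redundancy allocation for all-terminal reliability. When every $q_e$ is $1/2$, it asks for the cheapest SCG in which at least a fraction $1-\delta$ of the coalitions win.

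Our main result, Theorem~\ref{thm:main}, is an approximation scheme for this problem. If $\sigma\le q_e\le1-\sigma$ for all $e$, then a randomized algorithm finds a design that meets the bound $\delta$ and costs at most $1+\eps$ times the optimum. Its running time is a function of $\eps$ and $\sigma$ times a fixed polynomial in the input size. The graph and the costs are arbitrary. By contrast, the problem of surviving one adversarial link failure is APX-hard, even with unit costs.

The proof rests on three properties of the SCG. The powers of the edges form a nonnegative combination of cuts, so a network whose cuts are all at least as strong is at least as reliable. Reliability is log-concave in the multiplicities, so following power leads to a global optimum when links are divisible. Finally, joining $N$ parts reliably takes on the order of $N\log N$ links, which makes the cost of rounding negligible except on a bounded number of expensive links.

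Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prel} collects definitions and the published results that we use. Section~\ref{sec:problems} defines the design problems and shows why a lower bound on $q_e$ is needed. The three properties are proved in Section~\ref{sec:power}, and the scheme is given in Section~\ref{sec:scheme}. Section~\ref{sec:other} treats the version without parallel links. Section~\ref{sec:conc} summarizes the results and lists what we leave open.

\section{Related work}\label{sec:related}

Computing all-terminal reliability is \#P-hard~\cite{PB}. There are fully polynomial randomized approximation schemes for the probability of disconnection~\cite{Karger} and for its complement~\cite{GJ}. These evaluate a given network. The choice of a network under a reliability constraint has mostly been approached by branch and bound~\cite{JHC} and by heuristics~\cite{DAS,KHN}. In reliability theory, the counterpart of the Banzhaf value is the Birnbaum importance~\cite{Birnbaum}.

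The closest published guarantees that we know of come from edge connectivity. For a fixed common failure probability, the minimum cut determines the probability of disconnection up to a factor polynomial in the number $n$ of nodes~\cite{Karger}. A cheapest $k$-edge-connected multigraph can be approximated within $1+O(1/k)$~\cite{HKZ}, improving on~\cite{KKOZ}. Together these give the ratio $1+O(\log n/\log(1/\delta))$. This is logarithmic for constant $\delta$, and it tends to $1$ only for superpolynomially small $\delta$. Chechik, Emek, Patt-Shamir and Peleg~\cite{CEPP} show that every graph has a subgraph with $O(n\log n)$ edges and nearly the same reliability. We know of no earlier approximation scheme on general graphs for constant or polynomially small $\delta$.

The contribution of this paper is the two approximation schemes, and their ingredients owe much to other work. Monotonicity under cuts is in the spirit of the bounds of Lomonosov and Polesskii~\cite{LP}, whose upper bound we rederive for a star. Log-concavity is a short consequence of the theory of log-concave and Lorentzian polynomials~\cite{AOV,BH}. Our rounding combines the greedy spanner~\cite{ADDJS} with linear-size sparsifiers~\cite{BSS}. Its analysis borrows the idea of charging to a drop in the total diameter of clusters from work on light spanners~\cite{CW,LS}. Lau and Zhou~\cite{LZ} developed spectral rounding for network design. Their additive error is proportional to $n$ times the largest cost, which is enough for Section~\ref{sec:other} but not for arbitrary costs.

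\section{Preliminaries}\label{sec:prel}

\subsection{Graph Theory}

Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ nodes and $m$ edges. It has no loops but may have parallel edges. For $F\subseteq E$, the indicator vector of $F$ is $\one_F$. Given lengths $\ell_e>0$, we write $\ell(F)=\sum_{e\in F}\ell_e$.

\begin{definition}
A \emph{weighting} is a vector $x\in\mathbb R_{\ge0}^E$. For $S\subseteq V$, let $x(\partial S)$ be the total weight of the edges with exactly one end in $S$. A weighting $z$ \emph{dominates} $x$ if $z(\partial S)\ge x(\partial S)$ for every $S$.
\end{definition}

Weightings of different graphs on $V$ are compared by giving weight $0$ to missing edges. To \emph{route} an edge $uv$ along a walk from $u$ to $v$ is to remove its weight and add that weight to every edge of the walk. The new weighting dominates the old one, since the walk crosses every cut that $uv$ crosses.

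\subsection{Coalitional Game Theory}

In the SCG, a coalition $A\subseteq E$ is \emph{winning} if $(V,A)$ is connected, and \emph{losing} otherwise. The \emph{Banzhaf value} of an edge is the number of losing coalitions that it turns into winning ones.

\begin{definition}
Given a weighting $x$, let $A$ contain each edge $e$ independently with probability $1-\exp(-x_e)$. The \emph{reliability} of $x$ and the \emph{power} of $e$ are
\[
\Rel(x)=\Pr[A\text{ wins}],\qquad g_e(x)=\Pr[A\text{ loses and }A\cup\{e\}\text{ wins}].
\]
\end{definition}

Consider a multigraph with multiplicities $s_e$ and $M$ edges in all, and put $x_e=s_e\ln2$. Then $2^M\Rel(x)$ is its number of winning coalitions, and $2^Mg_e(x)$ is the Banzhaf value of each copy of $e$.

\subsection{Results Used}

\begin{theorem}[{Karger~\cite[Theorem 3.1]{Karger}}]\label{thm:karger}
There is a fully polynomial randomized approximation scheme for the probability that a graph becomes disconnected when its edges fail independently with arbitrary given probabilities.
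\end{theorem}

A finite set $J\subseteq\mathbb Z_{\ge0}^d$ is \emph{M-convex} if it is the set of integer bases of an integral polymatroid. The indicator vectors of the spanning trees of a graph form such a set, and so do all vectors with a given coordinate sum. The Minkowski sum of two M-convex sets is M-convex~\cite[Theorem 4.23]{Murota}.

\begin{theorem}[{Br\"and\'en and Huh~\cite[Theorems 2.30 and 3.10]{BH}}]\label{thm:bh}
If $J$ is M-convex, then $\sum_{\alpha\in J}x^\alpha/\alpha!$ is log-concave on the positive orthant.
\end{theorem}

\begin{theorem}[Batson, Spielman and Srivastava~\cite{BSS}]\label{thm:bss}
Given a weighted graph on $N$ nodes and $0<\eps<1$, one can find in polynomial time a reweighted subgraph with $O(N/\eps^2)$ edges in which every cut has between $1$ and $1+\eps$ times its original weight.
\end{theorem}

\begin{theorem}[{Lau and Zhou~\cite[Theorem 1.8]{LZ}}]\label{thm:lz}
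Let $v_1,\dots,v_m\in\mathbb R^d$ and $p\in[0,1]^m$ satisfy $\sum_i p_iv_iv_i^{\mathsf T}=I$. Let $c\in\mathbb R^m_{\ge0}$ and $0<\alpha<1/4$. With probability $1-\exp(-\Omega(d))$, a randomized polynomial-time algorithm returns $s\in\{0,1\}^m$ such that $\sum_i s_iv_iv_i^{\mathsf T}-I$ is positive semidefinite and
$c\cdot s\le(1+6\alpha)\,c\cdot p+15d\|c\|_\infty/\alpha$.
\end{theorem}

\section{Complexity of designing reliable networks}\label{sec:problems}

Each edge $e$ has a rational cost $c_e>0$ and a rational failure probability $q_e\in(0,1)$. A \emph{design} $s\in\mathbb Z_{\ge0}^E$ places $s_e$ \emph{links} on $e$ and costs $c\cdot s$. Each link on $e$ fails independently with probability $q_e$. The design \emph{fails} if the surviving links do not connect $V$. Put
\[
w_e=\ln(1/q_e).
\]
The \emph{weighting of} $s$ is $x_e=w_es_e$, so that $s$ fails with probability $1-\Rel(x)$.

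\medskip\noindent
\textbf{Problem}: RELIABLE-DESIGN\\
\textbf{Instance}: $G$, $c$, $q$ and a rational $\delta\in(0,1/2]$, all in binary\\
\textbf{Output}: A cheapest design that fails with probability at most $\delta$

\medskip\noindent
\textbf{Problem}: RELIABLE-SUBGRAPH\\
\textbf{Instance}: As above, where $G$ is simple and the design $\one_E$ is promised to fail with probability at most $\delta$\\
\textbf{Output}: A cheapest design in $\{0,1\}^E$ that fails with probability at most $\delta$

\medskip
A design that meets the bound $\delta$ is \emph{feasible}, and $\OPT$ denotes the optimal cost. If links can be almost perfect, both problems contain a deterministic connectivity problem.

\begin{proposition}\label{prop:hard}
With unrestricted failure probabilities, both problems are APX-hard, even for unit costs and equal failure probabilities.
\end{proposition}
\begin{proof}
Finding a smallest $2$-edge-connected spanning subgraph of a $2$-edge-connected simple graph $G$ is APX-hard~\cite{Fernandes}. Put $q_e=q=1/m^2$ and $\delta=q/2$. Such a subgraph fails with probability at most $\binom m2q^2\le\delta$, so it is feasible.

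Conversely, a design with at most one link in some cut fails with probability at least $q>\delta$. Every feasible design is therefore $2$-edge-connected. If it has parallel links, remove one of them. Should the remaining copy become a bridge, add another edge of $G$ across that cut. Repeating this gives a $2$-edge-connected spanning subgraph of no greater cost.
\end{proof}

\section{Power and reliability}\label{sec:power}

Raising $x_e$ by $t$ amounts to adding an independent copy of $e$ that is present with probability $1-\exp(-t)$. Hence
\begin{equation}\label{eq:diff}
\Rel(x+t\one_e)-\Rel(x)=(1-\exp(-t))\,g_e(x),\qquad\text{and so}\qquad \nabla\Rel=g .
\end{equation}

\begin{proposition}\label{prop:mono}
If $z$ dominates $x$, then $\Rel(z)\ge\Rel(x)$.
\end{proposition}
\begin{proof}
An edge turns a losing coalition into a winning one exactly when the coalition has two components and the edge joins them. For a weighting $u$, let $\pi_u(S)$ be the probability that the components are $S$ and $V\setminus S$. Then $g_e(u)$ is the sum of $\pi_u(S)$ over the unordered cuts that $e$ crosses. At every point $u$ of the segment from $x$ to $z$,
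\[
\nabla\Rel(u)\cdot(z-x)=\sum_{\{S,V\setminus S\}}\pi_u(S)\bigl(z(\partial S)-x(\partial S)\bigr)\ge0. \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:concave}
The function $\Rel$ is log-concave on $\mathbb R_{\ge0}^E$.
\end{proposition}
\begin{proof}
Call $\alpha\in\mathbb Z_{\ge0}^E$ winning if its support is winning, and write $|\alpha|=\sum_e\alpha_e$. For $N\ge n$, let $J$ consist of the nonnegative integer vectors $(\alpha_0,\alpha)$ with $\alpha$ winning and $\alpha_0+|\alpha|=N$. This is the Minkowski sum of the set of spanning trees and the set of vectors with coordinate sum $N-n+1$, so it is M-convex. In the polynomial of Theorem~\ref{thm:bh}, set $x_0=N$ and multiply by $N!/N^N$. It follows that
\[
\sum_{\alpha\text{ winning},\ |\alpha|\le N}\frac{N!}{(N-|\alpha|)!\,N^{|\alpha|}}\cdot\frac{x^\alpha}{\alpha!}
\]
is log-concave. The first fraction is at most $1$ and tends to $1$ as $N\to\infty$. The sum therefore tends to $\sum_{\alpha\text{ winning}}x^\alpha/\alpha!$. This equals $\exp(\sum_ex_e)\Rel(x)$, because a Poisson variable of mean $x_e$ is positive with probability $1-\exp(-x_e)$. Log-concavity passes to the limit, is unaffected by the exponential factor, and extends to the boundary by continuity.
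\end{proof}

When resources are divisible, it follows that power is exactly the right guide.

\begin{corollary}\label{cor:equal}
Let a unit of weight on $e$ have price $\ell_e>0$, and suppose $\Rel(x)>0$. Then $x$ is a most reliable weighting of price at most $\ell\cdot x$ if and only if every edge with $x_e>0$ maximizes $g_e(x)/\ell_e$ over $E$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:concave}, $x$ is optimal if and only if $g(x)\cdot z\le g(x)\cdot x$ for all affordable $z$. The maximum of the left side is $(\ell\cdot x)\max_eg_e(x)/\ell_e$.
\end{proof}

For example, if all edges of a multigraph have the same Banzhaf index, then no redistribution of its multiplicities increases the number of winning coalitions.

We next show that a reliable network is much heavier than a spanning tree.

\begin{lemma}\label{lem:nlogn}
Suppose $\Rel(x)\ge1/2$. For every partition of $V$ into $N\ge2$ parts, the total weight $X$ between different parts is at least $\frac12(N-1)\ln(N-1)$.
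\end{lemma}
\begin{proof}
Contract the parts, which does not decrease reliability. Choose one part as a root and route all edges between the other parts through it. The result is a star whose weights are the weighted degrees $d_1,\dots,d_{N-1}$ of the other parts. By Proposition~\ref{prop:mono}, $\prod_i(1-\exp(-d_i))\ge1/2$, so $\sum_i\exp(-d_i)\le\ln2<1$. Since $\sum_id_i\le2X$, convexity gives $(N-1)\exp(-2X/(N-1))\le1$.
\end{proof}

\begin{corollary}\label{cor:forest}
Suppose $\Rel(x)\ge1/2$, and let $T$ be a minimum spanning forest of the edges with $\ell_e\le\tau$. For every $N_0>1$,
\[
\ell(T)\le N_0\tau+\frac{2\,\ell\cdot x}{\ln N_0}.
\]
\end{corollary}
\begin{proof}
For $0\le t\le\tau$, let $N(t)$ be the number of components formed by the edges of length at most $t$. Let $X(t)$ be the total weight of the edges of $G$ longer than $t$. At most $N(t)-1$ edges of $T$ are longer than $t$. By Lemma~\ref{lem:nlogn}, either $N(t)-1\le N_0$ or $N(t)-1\le2X(t)/\ln N_0$. Integrate over $[0,\tau]$ and use $\int_0^\infty X(t)\,dt=\ell\cdot x$.
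\end{proof}

\section{Polynomial time approximation}\label{sec:scheme}

The algorithm guesses a few expensive links, completes them with a fractional weighting of the cheap edges, and rounds that weighting. We describe the last two steps first.

\subsection{Allocating by power}

Fix $F\subseteq E$ and a design $y$ with at most $k$ links, all outside $F$. For a weighting $x$ of $F$, let $R(x)$ be the reliability of $x$ together with the weighting of $y$. Let $R_\infty$ be the probability that the surviving links of $y$, together with all of $F$, connect $V$. The \emph{gap}
\[
\Delta(x)=R_\infty-R(x)
\]
is the probability that the random coalition loses but would win if $F$ were added. Working with the gap is what will let us meet the bound $\delta$ exactly.

By listing the at most $2^k$ outcomes of $y$, we can compute $R_\infty$ exactly. In each outcome counted by $R_\infty$, contract the surviving links. This expresses $\Delta(x)$ as a nonnegative combination of probabilities of disconnection. By Theorem~\ref{thm:karger}, we can estimate $\Delta(x)$ with inverse polynomial relative error in $2^k$ times polynomial time. We take medians of repeated estimates so that, with probability at least $0.999$, all estimates in a run are accurate, and we assume below that they are.

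Letting $t\to\infty$ in~\eqref{eq:diff} gives
\begin{equation}\label{eq:lip}
0\le \frac{\partial R}{\partial x_e}(x)\le\Delta(x)\qquad(e\in F).
\end{equation}
Thus a small additive change in $x$ causes only a small relative change in $\Delta$. It therefore suffices to keep weights, logarithms and exponentials to polynomially many bits, and we suppress these errors. We also use
\begin{equation}\label{eq:log}
b-a\le\ln b-\ln a\le(b-a)/a\qquad(0<a\le b\le1).
\end{equation}

\begin{proposition}\label{prop:solve}
Let $\mathcal X=\{x\in\mathbb R^F:0\le x\le u,\ \ell\cdot x\le b\}$, where $b\ge0$, $L\ge1$ and $0\le u_e\le L$. Let $0<\theta\le R_\infty-1/3$ and $0<\eta\le1/6$. In time $2^k$ times a polynomial in the input size, $k$, $L$ and $1/\eta$, we can either find $x\in\mathcal X$ with $\Delta(x)\le(1+\eta)\theta$, or correctly report that no $x^*\in\mathcal X$ has $\Delta(x^*)\le\theta$.
\end{proposition}
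\begin{proof}
Start at $x=0$. In each round, estimate $\Delta(x)$ well enough to certify either $\Delta(x)\le(1+\eta)\theta$ or $\Delta(x)\ge(1+\eta/2)\theta$. In the first case return $x$.

In the second case we find $x'\ge x$, not necessarily in $\mathcal X$, with
\begin{equation}\label{eq:xprime}
R(x')\ge1/8\qquad\text{and}\qquad\Delta(x')\ge(1+\eta/2)\theta .
\end{equation}
Put $x'=x+t\one_F$, and raise $t$ from $0$ in steps of $1/(100m)$ until an estimate of $R(x')$ with additive error $1/100$ exceeds $1/6$. This takes $O(m\log(2m))$ steps, since $R_\infty>1/3$ and $\Delta(x')\le m\exp(-t)$. The first inequality in~\eqref{eq:xprime} then holds, and so does the second if $t=0$. Each step raises $R$ by at most $1/100$. So if $t>0$, then $R(x')\le1/4$ and $\Delta(x')\ge\theta+1/12\ge(1+\eta/2)\theta$.

Let $\gamma=\nabla R(x')/\Delta(x')$, the vector of powers divided by the gap. By~\eqref{eq:lip}, $\gamma\in[0,1]^F$. By~\eqref{eq:diff},
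\[
\gamma_e=2\left(1-\frac{\Delta(x'+(\ln2)\one_e)}{\Delta(x')}\right).
\]
Put $a=\eta/48$, and compute $\hat\gamma\in[0,1]^F$ within $a/(mL)$ of $\gamma$ in every coordinate. End the round by replacing $x$ with the Euclidean projection of $x+(a/m)\hat\gamma$ onto $\mathcal X$.

Suppose that $x^*\in\mathcal X$ has $\Delta(x^*)\le\theta$. Proposition~\ref{prop:concave}, \eqref{eq:log} and~\eqref{eq:xprime} give
\[
\frac{\nabla R(x')\cdot(x^*-x')}{R(x')}\ge\ln R(x^*)-\ln R(x')\ge\Delta(x')-\theta\ge\frac\eta3\Delta(x').
\]
Hence $\gamma\cdot(x^*-x)\ge\gamma\cdot(x^*-x')\ge\eta/24=2a$, and $\hat\gamma\cdot(x^*-x)\ge a$. Since $\|\hat\gamma\|^2\le m$,
\[
\|x+(a/m)\hat\gamma-x^*\|^2\le\|x-x^*\|^2-a^2/m .
\]
Projection does not increase the distance to $x^*$, and initially $\|x-x^*\|^2\le mL^2$. If more than $(mL/a)^2$ rounds are completed, we may therefore report that $x^*$ does not exist.
\end{proof}

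One extra forest will remove the factor $1+\eta$.

\begin{lemma}\label{lem:slack}
Let $T$ be a maximal forest in $F$. If $R(x)\ge1/4$, then
\[
\Delta(x+\one_T)\le\Bigl(1-\frac1{8n}\Bigr)\Delta(x).
\]
\end{lemma}
\begin{proof}
Put $t=\ln(2n)$, so that $1\le t\le n$. View $t\one_T$ as an independent extra copy of $T$. All its edges are present with probability at least $1-n\exp(-t)=1/2$, and then it connects everything that $F$ connects. Thus $R(x+t\one_T)-R(x)\ge\Delta(x)/2$. By~\eqref{eq:log} and Proposition~\ref{prop:concave},
\[
\frac{R(x+\one_T)-R(x)}{R(x)}\ge\ln\frac{R(x+\one_T)}{R(x)}\ge\frac1t\ln\frac{R(x+t\one_T)}{R(x)}\ge\frac{\Delta(x)}{2n}. \qedhere
\]
\end{proof}

\subsection{Rounding}

Rounding a weighting up to whole links wastes at most one link for each edge in its support. We therefore look for a dominating weighting whose support is short.

Fix positive lengths $\ell$ on a connected graph, and $0<\eps\le1/12$. Build the \emph{greedy spanner} $H$ by scanning the edges in order of increasing length and keeping $e$ unless the edges kept so far join its ends by a path of length at most $(1+\eps)\ell_e$. Then $H$ contains the minimum spanning tree $T$ found by Kruskal's algorithm in the same order. Considering the last edge added to a cycle shows that
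\begin{equation}\label{eq:girth}
\text{for $e\in H$, every path in $H-e$ between its ends is longer than $(1+\eps)\ell_e$.}
\end{equation}
Let $d$ denote distance in $H$. For each integer $i$, put $\lambda_i=(1+\eps)^i$ and
\[
E_i=\{e\in H\setminus T:\lambda_i\le\ell_e<\lambda_{i+1}\}.
\]
Among the ends of the edges in $E_i$, choose a maximal set $A_i$ whose pairwise distances exceed $\eps\lambda_i$.

\begin{lemma}\label{lem:pack}
$\sum_i\lambda_i|A_i|=O(\eps^{-3}\log(1/\eps))\,\ell(T)$.
\end{lemma}
\begin{proof}
Only the indices with $E_i\ne\emptyset$ matter. Let $\rho_0$ be the least value of $\eps\lambda_i/100$ among them. Subdivide the edges of $T$ into pieces of length at most $\rho_0$, and extend $d$ to the resulting set $U$ of nodes.

A \emph{$\rho$-skeleton} is a finite family of nonempty subsets of $U$, called \emph{blocks}, with three properties: each block has diameter at most $\rho$, each point of $U$ is within distance $\rho$ of a block, and the intersection graph of the blocks is connected. The \emph{size} of a family is the sum of the diameters of its blocks. The union of a connected subfamily has diameter at most the size of that subfamily. \emph{Merging} any subfamily into its union keeps the intersection graph connected.

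For $\rho\ge\rho_0$, let $\Phi(\rho)$ be the least size of a $\rho$-skeleton. The function $\Phi$ is nonincreasing. The pieces of $T$ form a skeleton, so $0\le\Phi\le\ell(T)$. We will prove
\begin{equation}\label{eq:drop}
\lambda_i|A_i|\le1000\,\eps^{-2}D_i,\qquad\text{where }D_i=\Phi(\eps\lambda_i/100)-\Phi(100\lambda_i).
\end{equation}
This suffices. Indeed, let $h=\lceil\log_{1+\eps}(10^4/\eps)\rceil=O(\eps^{-1}\log(1/\eps))$. Within a residue class of $i$ modulo $h$, the intervals $(\eps\lambda_i/100,100\lambda_i)$ are disjoint. Therefore $\sum_iD_i\le h\,\ell(T)$.

Fix $i$, and put $\lambda=\lambda_i$ and $\rho=\eps\lambda/100$. Take a $\rho$-skeleton of least size and a spanning tree $\mathcal T$ of its intersection graph. For $a\in A_i$, choose an edge $e=aa'\in E_i$. Let $\mathcal P_a=(X_1,\dots,X_r)$ be a path in $\mathcal T$ from a block within $\rho$ of $a$ to a block within $\rho$ of $a'$. Passing through the intersections of consecutive blocks gives a walk from $a$ to $a'$ of length at most $\sz(\mathcal P_a)+2\rho$. This walk is made of shortest paths of length at most $\rho<\ell_e$, so it avoids $e$. By~\eqref{eq:girth},
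\begin{equation}\label{eq:chain}
\sz(\mathcal P_a)\ge(1+\eps)\ell_e-2\rho\ge\lambda .
\end{equation}

Let $A'$ be a maximal subset of $A_i$ whose pairwise distances exceed $30\lambda$. For each $a\in A'$ we give an operation near $a$ that reduces the size of the skeleton by at least $\eps\lambda/4$.

\emph{Case 1: $\sz(\mathcal P_a)\le12\lambda$.} Merge $\mathcal P_a$. Consider two points in $X_j$ and $X_{j'}$, where $j\le j'$. Their distance is at most $\sz(X_j,\dots,X_{j'})$. Going through $e$, it is also at most
\[
\sz(X_1,\dots,X_j)+\ell_e+2\rho+\sz(X_{j'},\dots,X_r).
\]
Averaging these bounds shows that the merged block has diameter at most $(\sz(\mathcal P_a)+\ell_e)/2+2\rho$. By~\eqref{eq:chain}, we save at least $\eps\ell_e/2-3\rho\ge\eps\lambda/4$.

In the other two cases $\sz(\mathcal P_a)>12\lambda$. Let $j$ be least with $\sz(X_1,\dots,X_j)\ge\lambda$. Let $\mathcal T_0$ be the component containing $X_1$ when the edge $X_jX_{j+1}$ is removed from $\mathcal T$.

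\emph{Case 2: $\sz(\mathcal T_0)\le5\lambda$.} Delete the blocks of $\mathcal T_0$. This saves at least $\lambda$, and all their points lie within $5\lambda$ of $X_{j+1}$.

\emph{Case 3: $\sz(\mathcal T_0)>5\lambda$.} By adding one block at a time, choose three disjoint connected subfamilies, each of size between $5\lambda$ and $5\lambda+\rho$. The first is a subtree of $\mathcal T_0$ containing $X_1$. The second is a subpath of $\mathcal P_a$ running forward from $X_{j+1}$, and the third is a subpath ending at $X_r$. There is room for the last two because $\sz(X_{j+1},\dots,X_r)>11\lambda-\rho$. The three subfamilies contain points within $\rho$, $\lambda+2\rho$ and $2\lambda+\rho$ of $a$, respectively. Their union therefore has diameter at most $2(5\lambda+\rho)+3\lambda+3\rho\le14\lambda$. Merging them saves at least $\lambda$.

Every block involved in the operation at $a$, including $X_{j+1}$, lies within $13\lambda$ of $a$. Different points of $A'$ thus involve different blocks. In particular, the deletions remove disjoint pendant subtrees of $\mathcal T$ and keep the blocks to which they were attached. Performing all the operations gives a $100\lambda$-skeleton, so
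\begin{equation}\label{eq:first}
D_i\ge\eps\lambda|A'|/4 .
\end{equation}

Now return to the original $\rho$-skeleton. For every $a\in A_i$, take the shortest initial segment of $\mathcal P_a$ of size at least $\eps\lambda/4$. It exists by~\eqref{eq:chain}, and it lies within $\eps\lambda/4+2\rho<\eps\lambda/2$ of $a$. No two of these segments share a block. Assign each $a$ to a point of $A'$ within distance $30\lambda$, and merge the segments assigned to the same point. This creates $|A'|$ blocks of diameter at most $61\lambda$, and again gives a $100\lambda$-skeleton. Hence
\[
D_i\ge\eps\lambda|A_i|/4-61\lambda|A'| .
\]
With~\eqref{eq:first}, this yields $\eps\lambda|A_i|/4\le(1+244/\eps)D_i$, which implies~\eqref{eq:drop}.
\end{proof}

\begin{proposition}\label{prop:round}
Let $(V,F)$ have positive lengths $\ell$ and minimum spanning forest $T$, and let $0<\eps\le1/12$. Given a weighting $x$ of $F$, we can find in polynomial time a weighting $z$ of $F$ that dominates $x$ and satisfies
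\[
\ell\cdot z\le(1+\eps)\,\ell\cdot x,\qquad\ell(\{e:z_e>0\})\le K\ell(T),
\]
where $K=K(\eps)=O(\eps^{-5}\log(1/\eps))$.
\end{proposition}
\begin{proof}
We treat each component separately, using the notation above. By the price of a weighting we mean its inner product with $\ell$. First route each edge outside $H$ along a shortest path in $H$. The price is now $C\le(1+\eps)\,\ell\cdot x$.

Process the nonempty classes $E_i$ in order of decreasing $i$. For each end $u$ of an edge in $E_i$, fix a path $P_u$ in $H$ of length at most $\eps\lambda_i$ to a point $a(u)\in A_i$. It uses only edges of $T$ and of lower classes. By~\eqref{eq:girth}, $a(u)\ne a(v)$ for $uv\in E_i$. Do the following.
\begin{enumerate}
\item Route each $uv\in E_i$ along $P_u$, an auxiliary edge $a(u)a(v)$, and $P_v$.
\item Apply Theorem~\ref{thm:bss} to the resulting auxiliary graph on $A_i$.
\item For each auxiliary edge that remains, choose an edge $uv\in E_i$ that gave rise to it, and route it along $P_u$, $uv$ and $P_v$.
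\end{enumerate}
Each step produces a dominating weighting. Afterwards only $O(|A_i|/\eps^2)$ edges of $E_i$ have positive weight, and later rounds do not touch $E_i$. By Lemma~\ref{lem:pack}, the final support has length at most
\[
\ell(T)+O(\eps^{-2})\sum_i\lambda_i|A_i|=O(\eps^{-5}\log(1/\eps))\,\ell(T).
\]

Let $C_i$ be the price of the weight on $E_i$ just before it is processed. This weight totals at most $C_i/\lambda_i$. Step 2 multiplies the total by at most $1+\eps$, as we see by summing over the singleton cuts. The new price on $E_i$ is therefore at most $(1+\eps)^2C_i\le(1+3\eps)C_i$. The paths $P_u$ receive price at most $2\eps(2+\eps)C_i\le6\eps C_i$. It follows that $\sum_iC_i\le C+6\eps\sum_iC_i$, so $\sum_iC_i\le2C$. The final price is at most $C+9\eps\sum_iC_i\le(1+18\eps)C$. Running the construction with $\eps/20$ in place of $\eps$ proves the claim.
\end{proof}

\subsection{The scheme}

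\begin{theorem}\label{thm:main}
For all $\eps>0$ and $0<\sigma\le1/2$, there is a randomized algorithm for the instances of RELIABLE-DESIGN with $\sigma\le q_e\le1-\sigma$ for all $e$. With probability at least $0.99$, it returns a design that fails with probability at most $\delta$ and costs at most $(1+\eps)\OPT$. Its running time is $f(\eps,\sigma)$ times a fixed polynomial in the input size, for some function $f$.
\end{theorem}
\begin{proof}
We may assume that $\eps$ and $\sigma$ are rational and that $\eps\le1/12$. It is enough to obtain the ratio $1+O(\eps)$. Note that $\sigma\le w_e\le1/\sigma$. Choose rational lengths with
\[
c_e/w_e\le\ell_e\le(1+\eps)c_e/w_e .
\]
With an integer $K$ as in Proposition~\ref{prop:round}, define
\[
\beta=\frac{\eps}{2+K/\sigma},\qquad N_0=\lceil\exp(8/\beta)\rceil,\qquad k=\Bigl\lceil\frac{4N_0}{\sigma\beta}\Bigr\rceil .
\]
In this proof, \emph{bounded} means bounded by a function of $\eps$ and $\sigma$.

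A spanning tree with $\lceil\sigma^{-1}\ln(n/\delta)\rceil$ links on each edge is feasible, and $\OPT\ge\min_ec_e$. We can therefore try polynomially many powers $B$ of $1+\eps$, one of which satisfies $\OPT\le B\le(1+\eps)\OPT$. Call that value \emph{correct}. For each $B$ we generate candidate designs as follows, and we output the cheapest candidate.

\medskip\noindent\emph{Step 1: short and long edges.}
Put $\tau=\beta B/(2N_0)$. Let $F$ be the set of edges with $\ell_e\le\tau$, and call the other edges, and links on them, \emph{long}. Let $T$ be a minimum spanning forest of $(V,F)$. Discard $B$ unless
\begin{equation}\label{eq:test}
\ell(T)\le\beta B\qquad\text{and}\qquad(V,T)\text{ has at most $k+1$ components.}
\end{equation}

The correct value is not discarded. The weighting $x^\circ$ of an optimal design has $\Rel(x^\circ)\ge1/2$ and $\ell\cdot x^\circ\le2B$, so Corollary~\ref{cor:forest} gives $\ell(T)\le\beta B/2+\beta B/2$. A long link costs more than $\sigma\tau/2$, so the optimal design has at most $2B/(\sigma\tau)\le k$ long links. These links must connect the components of $(V,T)$.

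\medskip\noindent\emph{Step 2: guessing the long links.}
Choose a maximal set of \emph{centres} in $V$ whose pairwise distances in $T$ exceed $\eps\tau$. Assign each node to a centre within distance $\eps\tau$. A component of $T$ with $j\ge2$ centres has length at least $j\eps\tau/2$, since the balls of radius $\eps\tau/2$ about them are disjoint. By~\eqref{eq:test}, there are at most $k+1+4N_0/\eps$ centres.

The \emph{type} of a long edge $e$ with $c_e\le B$ consists of the centres of its two ends and the number $\lfloor\log_{1+\eps}c_e\rfloor$. Since $\sigma\tau/2<c_e\le B$, the number of types is bounded. From each type choose a \emph{representative} with least $q_e$. We try every design $y$ that has at most $k$ links, all on representatives, and satisfies $c\cdot y\le(1+6\eps)B$. The number of such designs is bounded.

For the correct $B$, some $y$ admits a weighting $x^*$ of $F$ with
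\begin{equation}\label{eq:witness}
R(x^*)\ge1-\delta,\qquad c\cdot y+\ell\cdot x^*\le(1+6\eps)B .
\end{equation}
To see this, start from the optimal design and keep its weighting on $F$. Replace each long link on $e=uv$ by a link on the representative $u'v'$ of its type, where $u'$ has the same centre as $u$ and $v'$ has the same centre as $v$. Add weight $w_e$ along the paths in $T$ from $u$ to $u'$ and from $v$ to $v'$. Since $w_{u'v'}\ge w_e$, the result dominates $x^\circ$, and Proposition~\ref{prop:mono} gives the first inequality. The new link costs at most $(1+\eps)c_e$, and the two paths add at most $4\eps\tau w_e\le5\eps c_e$ to $\ell\cdot x^*$. Each original link on an edge $e\in F$ contributes at most $(1+\eps)c_e$. This gives the second inequality.

\medskip\noindent\emph{Step 3: allocating by power.}
For each $y$, compute the rational number $\theta_0=R_\infty-(1-\delta)\le1/2$ exactly. The condition $R(x)\ge1-\delta$ is equivalent to $\Delta(x)\le\theta_0$. If $F=\emptyset$, make $y$ a candidate when $\theta_0\ge0$, and go on to the next $y$.

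If $F\ne\emptyset$, discard $y$ unless $\theta_0>0$. This does not discard a design satisfying~\eqref{eq:witness}, because then $\Delta(x^*)>0$. Indeed, with positive probability all of $F$ is absent and the surviving links of $y$ are a minimal set connecting the components of $(V,F)$. Such a set has fewer than $n-1$ links, so it loses.

Put $\eta=1/(16n)$, $\theta=(1+\eta)\theta_0$ and $L=\lceil\ln(m/(\eta\theta_0))\rceil$. The number of bits of $\theta_0$, and hence $L$, is at most a bounded multiple of the input size. Also $R_\infty-\theta=1-\delta-\eta\theta_0\ge1/3$. Apply Proposition~\ref{prop:solve} to
\[
\mathcal X=\{x\in[0,L]^F:\ \ell\cdot x\le(1+6\eps)B-c\cdot y\}.
\]
Truncating the coordinates of $x^*$ at $L$ raises its gap by at most $m\exp(-L)\le\eta\theta_0$. So a point is returned whenever~\eqref{eq:witness} holds.

Any returned point $x$ has $\Delta(x)\le(1+\eta)^2\theta_0$, and so $R(x)\ge1/2-3\eta/2\ge1/4$. By Lemma~\ref{lem:slack},
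\[
\Delta(x+\one_T)\le(1-2\eta)(1+\eta)^2\theta_0\le\theta_0 .
\]

\medskip\noindent\emph{Step 4: rounding.}
Apply Proposition~\ref{prop:round} to $x+\one_T$ to obtain $z$. The candidate consists of $y$ together with $\lceil\ell_ez_e/c_e\rceil$ links on each $e\in F$. Its weight on $e$ is at least $z_e$. By Proposition~\ref{prop:mono}, its reliability is at least $R(x+\one_T)\ge1-\delta$. Thus every candidate is feasible.

Since $c_e\le\ell_e/\sigma$, the cost of this candidate is at most
\begin{align*}
c\cdot y+\ell\cdot z+\frac K\sigma\ell(T)
&\le c\cdot y+(1+\eps)\,\ell\cdot x+\Bigl(2+\frac K\sigma\Bigr)\ell(T)\\
&\le(1+\eps)(1+6\eps)B+\eps B .
\end{align*}
For the correct $B$, some candidate therefore costs $(1+O(\eps))\OPT$. For each $B$ we make a bounded number of calls to Propositions~\ref{prop:solve} and~\ref{prop:round}, with $k$ bounded. This gives the running time.
\end{proof}

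\section{Other design problems}\label{sec:other}

When each edge carries at most one link, routing is no longer available, and neither is the extra forest of Lemma~\ref{lem:slack}. For comparable costs we can round by Theorem~\ref{thm:lz} instead, if we allow a small excess in the failure probability.

\begin{theorem}\label{thm:subgraph}
For all $\eps>0$ and $0<\sigma\le1/2$, there is a randomized algorithm for the instances of RELIABLE-SUBGRAPH with $\sigma\le q_e\le1-\sigma$ and $\sigma\le c_e\le1$ for all $e$. With probability at least $0.99$, it returns a subgraph that fails with probability at most $(1+\eps)\delta$ and costs at most $(1+\eps)\OPT$. Its running time is a function of $\eps$ and $\sigma$ times a fixed polynomial in the input size.
\end{theorem}
\begin{proof}
Assume $\eps\le1/6$. If $n$ is below a sufficiently large constant depending on $\eps$ and $\sigma$, solve the problem by exhaustive search.

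Otherwise take $F=E$ and $y=0$, so that $\Delta=1-\Rel$. Apply Proposition~\ref{prop:solve} with $u_e=w_e$, $\ell_e=c_e/w_e$, $\theta=\delta$ and $\eta=\eps$, for $b=1,\dots,m$ in turn. The first point $x$ returned has $1-\Rel(x)\le(1+\eps)\delta$. The numbers $p_e=x_e/w_e\in[0,1]$ satisfy $c\cdot p\le\OPT+1$.

Let $Q$ be the Laplacian of $x$. Since $\Rel(x)>0$, it is positive definite on the space orthogonal to the constant vectors, which has dimension $n-1$. Apply Theorem~\ref{thm:lz} in this space, with $\alpha=\eps/12$, to the vectors $\sqrt{w_e}\,Q^{-1/2}(\one_u-\one_v)$ for $e=uv$. We obtain $s\in\{0,1\}^E$ such that the Laplacian of the weighting of $s$, minus $Q$, is positive semidefinite. Evaluating this quadratic form at indicator vectors of sets of nodes shows that the weighting of $s$ dominates $x$. By Proposition~\ref{prop:mono}, $s$ fails with probability at most $(1+\eps)\delta$. Its cost is at most
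\[
(1+\eps/2)(\OPT+1)+180n/\eps .
\]
Lemma~\ref{lem:nlogn}, applied to the partition into singletons, gives $\OPT\ge\frac12\sigma^2(n-1)\ln(n-1)$. For large $n$ the cost is therefore at most $(1+\eps)\OPT$, and the rounding succeeds with probability at least $0.999$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that power in the SCG does the job for which it was proposed. With divisible resources, an allocation of positive reliability is optimal exactly when it is concentrated on the edges of greatest power per unit price. With whole links, and failure probabilities bounded away from $0$ and $1$, following power and then rounding comes within any fixed factor of the optimal cost. The hardness results of~\cite{ALPS} are no obstacle, because the algorithm needs only additive estimates of suitably normalized powers. Table~\ref{tab:summary} lists the results.

\begin{table}[ht]
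\centering
\caption{Approximability of reliable network design for $\delta\le1/2$}
\label{tab:summary}
\small
\begin{tabular}{|l|c|c|l|}\hline
Problem & $q_e$ & Costs & Result\\ \hline\hline
RELIABLE-DESIGN & $[\sigma,1-\sigma]$ & arbitrary & scheme, failure $\le\delta$\\ \hline
RELIABLE-SUBGRAPH & $[\sigma,1-\sigma]$ & $[\sigma,1]$ & scheme, failure $\le(1+\eps)\delta$\\ \hline
RELIABLE-SUBGRAPH & $[\sigma,1-\sigma]$ & arbitrary & scheme?\\ \hline
Both problems & $(0,1)$ & unit & APX-hard\\ \hline
\end{tabular}
\end{table}

For fixed $\sigma$, the function $f$ in Theorem~\ref{thm:main} is doubly exponential in a polynomial in $1/\eps$, so the scheme is not practical as it stands. We have proved no hardness result for fixed $\sigma$, and we do not know whether a fully polynomial scheme exists. We also leave open whether Theorem~\ref{thm:subgraph} extends to arbitrary costs.

\end{document}
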